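\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Vc}{V_{\mathrm{cyc}}}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\ac}[1]{\left\{#1\right\}}
\newcommand{\cro}[1]{\left[#1\right]}

\title{A Short Proof of Recovery by Motif Counting in the\\ Stochastic Block Model with more than $\sqrt{n}$ Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How strong must the signal be for the communities of a Stochastic Block Model to be recoverable in polynomial time? For $n$ nodes and $K\geq\sqrt n$ communities, Chin, Mossel, Sohn, and Wein~\cite{CMSW} proposed a threshold lying below the Kesten--Stigum bound. Carpentier, Giraud, and Verzelen~\cite{CGV2} reached it in moderately sparse regimes, up to logarithmic factors, by counting copies of a blown-up cycle.

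We give a short, self-contained proof of their theorem, for the same motif and the same estimator, by:\\
1- Orienting the cycle, so that the structure of the motif follows from counting the edges that leave one set; and\\
2- Summing only over the labels of the nodes shared by two copies, which bounds the variance under both hypotheses at once.\\
We also correct the constant in the original statement, which cannot be universal when the motif is very dense. The recovery threshold is unaffected.
\end{abstract}

\section{Introduction}

Many networks are organised in groups whose members interact mostly with each other. The \emph{Stochastic Block Model} (SBM) of Holland, Laskey, and Leinhardt~\cite{HLL} is the standard description of this situation. Each of $n$ nodes carries one of $K$ hidden labels, and two nodes are linked with probability $p=q+\lambda$ if their labels agree and $q$ otherwise. The task is to find the communities, that is, the classes of equal labels, from the graph alone.

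For sparse graphs and fixed $K$, Decelle, Krzakala, Moore, and Zdeborov\'a~\cite{DKMZ} predicted that efficient recovery starts at the Kesten--Stigum threshold $n\lambda^2=K\lambda+K^2q$. The survey~\cite{Abbe} describes the algorithms that reach it. With $K\gg\sqrt n$ communities the picture changes. Chin, Mossel, Sohn, and Wein~\cite{CMSW} went below this threshold in sparse graphs, under the condition
\begin{equation}\label{eq:threshold}
\lambda\gtrsim_{\log}\pa{q+\lambda/K}^{1-\log_n(K)} .
\end{equation}
Carpentier, Giraud, and Verzelen~\cite{CGV1} showed that low-degree polynomials fail below~\eqref{eq:threshold}, and that counts of cliques or paths succeed above it at some special densities. In the sequel~\cite{CGV2}, later merged into~\cite{CGV1}, they handled $q\asymp n^{-1/r}$ for every non-integer rational $r>1$, by counting copies of a \emph{blow-up graph with fasteners}.

Their proof, the only one we know of, has two long parts. The first bounds the number of edges cut by an arbitrary partition of the motif. It uses two lemmas with three cases each, and a classification of the layers of the motif. The second bounds the variance of the count. It analyses the union, intersection and symmetric difference of two copies, and then the conditional law of the number of communities, once under each hypothesis. We shorten both parts.
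\begin{enumerate}
\item We consider one set of nodes instead of a partition, and we orient the cycle. Everything then reduces to two lower bounds on the number of edges leaving the set, each proved in a few lines.
\item For a pair of copies, we index the contributing labelings by their restriction to the shared nodes. The resulting sum is bounded one node at a time. The argument does not depend on whether the two tested nodes lie in the same community.
\end{enumerate}
The only outside tools in the proof of the theorem are the inequalities of Chebyshev and Hoeffding. Our signal condition is weaker than the one required by the variance bound of~\cite{CGV2}. It also brings out a factor that was dropped in the statement of their theorem. This factor equals $1$ for $K\geq\sqrt n$, fixed $r$ and large $n$, but we show that it cannot be omitted in general.

The motif, the estimator, and the plan of combining a second moment with a median of means all come from~\cite{CGV1,CGV2}. So does the principle that cut edges must compensate for additional labels. Our density inequalities say that the motif, with its two distinguished nodes merged, is strongly balanced in the sense of Ruci\'nski and Vince~\cite{RV}. The link between this property and partition inequalities is classical~\cite{CGHL}.

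\paragraph{Organisation and notation.}
Section~\ref{sec:setting} presents the model and the result of~\cite{CGV2}. Section~\ref{sec:main} derives the theorem from two propositions, which are proved in Sections~\ref{sec:density} and~\ref{sec:variance}. The appendix justifies the correction of the constant and is not used in the proof. We write $[n]=\ac{1,\ldots,n}$, $\log_n(K)=\log(K)/\log(n)$ and $x\vee y=\max(x,y)$. The symbol $\gtrsim_{\log}$ ignores polylogarithmic factors.

\section{Setting and goal}\label{sec:setting}

\subsection{Stochastic block model and motif counting}

\paragraph{Stochastic Block Model.}
Fix $2\leq K\leq n$ and $0<q<p<1$, and set $\lambda=p-q$. The labels $z_1,\ldots,z_n$ are independent and uniform on $[K]$. Given $z$, the entries $Y^*_{st}=Y^*_{ts}$, $s<t$, are independent Bernoulli variables with mean $q+\lambda\mathbf 1\ac{z_s=z_t}$. Put $Y_{st}=Y^*_{st}-q$, $\bar q=q(1-q)$ and $\bar p=\bar q+\lambda(1-2q)$. Then
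\begin{equation}\label{eq:moments}
\pa{\bbE[Y_{st}\,|\,z],\ \bbE[Y_{st}^2\,|\,z]}=
\begin{cases}(\lambda,\bar p)&\text{if } z_s=z_t,\\ (0,\bar q)&\text{otherwise.}\end{cases}
\end{equation}
In particular $\bar p\geq\lambda^2$. Also, $\bar p\geq\bar q$ when $q\leq 1/2$.

\paragraph{Community recovery.}
The communities are determined by the numbers $x_{ij}=\mathbf 1\ac{z_i=z_j}-1/K$. We fix $i<j$ and estimate $x_{ij}$. The symbols $\bbP_*$, $\bbE_*$ and $\var_*$ refer to the conditional law given arbitrary values of $z_i$ and $z_j$, equal or not.

\paragraph{Motif counting.}
A motif is a graph $G=(V,E)$ with two distinguished, non-adjacent nodes $v_1,v_2$. For $J\subset[n]\setminus\ac{i,j}$, let $\Pi(J)$ be the set of injections $\pi:V\to J\cup\ac{i,j}$ with $\pi(v_1)=i$ and $\pi(v_2)=j$. We call $\pi(G)$ a \emph{copy} of $G$, and we set
\[
R(J)=\sum_{\pi\in\Pi(J)}P_\pi,\qquad P_\pi=\prod_{(v,v')\in E}Y_{\pi(v)\pi(v')} .
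\]

\subsection{Theorem 3.3 from~\cite{CGV2}}

The motif of~\cite{CGV2} has $m+2$ nodes and $rm$ edges. The estimator $\hat x_{ij}$ thresholds a median of counts over disjoint blocks of $N-2$ nodes. Both are defined in the next section. Theorem~3.3 of~\cite{CGV2} assumes $q\leq1/4$, $q+2\lambda\leq1$ and $N\geq 2m+4$. It asserts that $\bbP(\hat x_{ij}=x_{ij})\geq1-n^{-3}$ whenever
\begin{equation}\label{eq:signal}
\pa{\frac{\lambda^2}{2\bar q}}^{r}\geq c\,\frac{K^2m^5\log(n)}{n}\qquad\text{and}\qquad
\lambda^{r}\geq c\,\frac{Km^5\log(n)}{n},
\end{equation}
for a numerical constant $c$. We aim to prove this implication with an explicit value of $c$.

\section{Main Result}\label{sec:main}

\subsection{The blow-up graph with fasteners}

Take a rational $a\in(0,1)$ and integers $\gamma\geq1$ and $\kappa\geq3\vee(2/a)$ such that $a\kappa\gamma$ is an even integer. Throughout,
\[
m=\kappa\gamma,\qquad r=\gamma+a .
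\]
The motif $G=G_{\kappa,\gamma,a}$ has node set $V=\Vc\cup\ac{v_1,v_2}$. The set $\Vc$ is the disjoint union of $\kappa$ \emph{layers} $L_\omega$ of size $\gamma$, indexed modulo $\kappa$. A \emph{cycle edge} joins every node of $L_\omega$ to every node of $L_{\omega+1}$. In $L_\omega$, one marks $\lfloor a\gamma\omega\rfloor-\lfloor a\gamma(\omega-1)\rfloor$ nodes as \emph{fastener nodes}. This number is $\kappa$-periodic in $\omega$, because $a\kappa\gamma$ is an integer. By telescoping,
\begin{equation}\label{eq:even}
\text{any $t$ cyclically consecutive layers contain fewer than $a\gamma t+1$ fastener nodes.}
\end{equation}
Each of the $am$ fastener nodes receives one more edge, alternately to $v_1$ and to $v_2$. Thus $G$ is connected and has $\gamma m+am=rm$ edges.

For $S\subset\Vc$, let $e(S)$ be the number of edges inside $S$ and $f(S)$ the number of fastener nodes in $S$. The set $S\cup\ac{v_1,v_2}$ then spans $e(S)+f(S)$ edges.

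\begin{proposition}\label{prop:density}
Every non-empty $S\subset\Vc$ satisfies
\[
e(S)\leq r(|S|-1)\qquad\text{and}\qquad e(S)+f(S)\leq r|S| .
\]
The second inequality is strict unless $S=\Vc$.
\end{proposition}

\subsection{Counting blow-up motifs}

The fluctuations of the count are governed by the single quantity
\[
\theta=\frac{(m+1)K\bar p^{\,r}+K^2\bar q^{\,r}}{\lambda^{2r}} .
\]

\begin{proposition}\label{prop:variance}
Assume that $q\leq1/2$ and $b:=|J|\geq m$, and set $\mu=\frac{b!}{(b-m)!}\pa{\lambda^r/K}^m$. Then
\[
\bbE_*[R(J)]=\mu\,\mathbf 1\ac{z_i=z_j}\qquad\text{and}\qquad
\var_*(R(J))\leq\mu^2\sum_{u=1}^m\pa{\frac{m^2\theta}{b}}^u .
\]
\end{proposition}

Let $\Lambda=\lceil24\log(n)\rceil$ and $N=2+\lfloor(n-2)/\Lambda\rfloor$. These roundings replace the integrality convention of~\cite{CGV2}. Choose disjoint blocks $J^{(1)},\ldots,J^{(\Lambda)}\subset[n]\setminus\ac{i,j}$ of size $b=N-2$. With $M_{ij}$ a median of $R(J^{(1)}),\ldots,R(J^{(\Lambda)})$, the estimator is
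\[
\hat x_{ij}=\mathbf 1\ac{M_{ij}>\mu/2}-1/K .
\]

\begin{theorem}\label{thm:main}
Assume that $q\leq1/2$ and $N\geq m+2$. Suppose that~\eqref{eq:signal} holds with
\[
c=1700\pa{1\vee\frac{\eta}{m^2}},\qquad\text{where}\quad \eta=\pa{1+\tfrac12K^{-1/r}}^r,
\]
or, more generally, that
\begin{equation}\label{eq:general}
N-2\geq17m^2\theta .
\end{equation}
Then $\bbP(\hat x_{ij}=x_{ij})\geq1-n^{-3}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under~\eqref{eq:general}, Proposition~\ref{prop:variance} bounds the variance of each count by $\mu^2\sum_{u\geq1}17^{-u}=\mu^2/16$. By Chebyshev's inequality, a count deviates from its mean by $\mu/2$ or more with probability at most $1/4$. The estimator can be wrong only if at least half of the counts do so. Under $\bbP_*$ the counts are independent, as they involve disjoint sets of edges and of random labels. Hoeffding's bound $\bbP(\mathrm{Bin}(\Lambda,s)\geq(s+t)\Lambda)\leq e^{-2\Lambda t^2}$~\cite{Hoeffding}, with $t=1/4$, gives $\bbP_*(\hat x_{ij}\neq x_{ij})\leq e^{-\Lambda/8}\leq n^{-3}$.

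It remains to deduce~\eqref{eq:general} from~\eqref{eq:signal}. With $\delta=n/(cm^5\log n)$, Condition~\eqref{eq:signal} reads $\bar q/\lambda^2\leq\frac12(\delta/K^2)^{1/r}$ and $1/\lambda\leq(\delta/K)^{1/r}$. As $\bar p\leq\bar q+\lambda$, we get $K(\bar p/\lambda^2)^r\leq\eta\delta$, so $\theta\leq(m+1)\eta\delta+\delta\leq2m\eta\delta$. Hence $17m^2\theta\leq n/(50\log n)$. This is at most $N-2$, since $n\leq N\Lambda\leq2(N-2)\cdot25\log n$.
\end{proof}

We obtain Corollary~3.4 of~\cite{CGV2}, that is, recovery above the threshold~\eqref{eq:threshold}.

\begin{corollary}\label{cor:main}
Let $q\leq1/2$ and $\bar q=n^{-1/r}$, where $r=\gamma+a$ and $a=\alpha/\beta\in(0,1)$ is in lowest terms. Take $\kappa=2\beta\gamma$ and $w_r=2(1700m^5)^{1/r}$. If $n\geq52\beta\gamma^2\log(n)$ and
\[
\lambda\geq w_r\log^{1/r}(n)\pa{\bar q+\lambda/K}^{1-\log_n(K)},
\]
then, with probability at least $1-1/n$, we have $\hat x_{ij}=x_{ij}$ for all $i<j$.
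\end{corollary}

\begin{proof}
The bound on $n$ gives $N\geq m+2$. The bound on $\lambda$ gives $\lambda^r\geq w_r^rK\log(n)/n$, and so $(\lambda^2/2\bar q)^r=n\lambda^{2r}/2^r\geq w_r^rK^2\log(n)/n$. Since $w_r^r\geq cm^5$, Theorem~\ref{thm:main} and a union bound apply.
\end{proof}

\paragraph{The constant $c$.}
We have $c=1700$ whenever $K\geq r^r$, for then $\eta\leq\sqrt e$. When $K\geq\sqrt n$, this covers every motif with $r\log r\leq\frac12\log n$. Since $\eta\leq(3/2)^r$, we also have $c=1700$ for all $K$ when $m^2\geq(3/2)^r$, and $c$ is always bounded in terms of $r$ alone.

In~\cite{CGV2} the constant is stated to be universal. The factor $\eta$ is lost between their Proposition~5.1, which involves $\bar p/\lambda^2$, and their Proposition~3.2, which involves $1/\lambda$. On a block, the variance bound of their Proposition~5.1 is at most $\mu^2/16$ only if $N\geq32m^5(K\bar p^{\,r}+K^2\bar q^{\,r})/\lambda^{2r}$, and this implies~\eqref{eq:general}. Theorem~\ref{thm:main} therefore contains all that the original argument establishes. The next result, proved in the appendix, shows that no argument can give a universal constant.

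\begin{proposition}\label{prop:constant}
For every $c>0$, there is an integer $\gamma$ with the following property. Take $\kappa=4$, $a=1/2$, $K=2$, $\lambda^r=2cm^5\log(n)/n$ and $q=\lambda/4$. For all large $n$, Condition~\eqref{eq:signal} holds, as do $q\leq1/4$, $q+2\lambda\leq1$ and $N\geq2m+4$, and yet $\bbP(\hat x_{ij}\neq x_{ij})\geq1/n$.
\end{proposition}

\section{Proof of Proposition~\ref{prop:density}}\label{sec:density}

Orient the cycle edges from $L_\omega$ to $L_{\omega+1}$. An \emph{exit} is an oriented edge from $S$ to $\Vc\setminus S$. All out-degrees equal $\gamma$, so there are $d=\gamma|S|-e(S)$ exits, and the two claims become
\[
d+a|S|\geq r\qquad\text{and}\qquad d+a|S|\geq f(S).
\]

\paragraph{First inequality.}
As in Lemma~4.1 of~\cite{CGV2}, we ask whether $S$ misses a layer. If it does, some node of $S$ lies just before a missed layer and has $\gamma$ exits, so $d+a|S|\geq\gamma+a$. If it does not, every node of $\Vc\setminus S$ receives an exit, so $d+a|S|\geq m-|S|+a|S|\geq am\geq2\gamma\geq r$.

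\paragraph{Second inequality.}
For $S=\Vc$ we have equality. Otherwise, cut the cycle just before each layer that is not contained in $S$. Each piece consists of one such layer, followed by $t\geq0$ layers contained in $S$. Every node of $S$ in the last layer of a piece has an exit.

If $t=0$, the piece thus emits at least one exit per fastener node of $S$. If $t\geq1$, it emits at least $\gamma$ exits and contains at least $\gamma t$ nodes of $S$. By~\eqref{eq:even}, it contains fewer than $(\gamma-1)+(a\gamma t+1)=\gamma+a\gamma t$ fastener nodes of $S$. So every piece that meets $S$ contributes strictly more to $d+a|S|$ than to $f(S)$. Summing over the pieces ends the proof.\qed

\section{Proof of Proposition~\ref{prop:variance}}\label{sec:variance}

\paragraph{Mean.}
Since $G$ is connected, \eqref{eq:moments} shows that $\bbE[P_\pi\,|\,z]$ equals $\lambda^{rm}$ if $z$ is constant on $\pi(V)$, and $0$ otherwise. Hence $\bbE_*[P_\pi]=(\lambda^r/K)^m\mathbf 1\ac{z_i=z_j}$, which gives the mean.

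\paragraph{Pairs of copies.}
Fix $\pi,\pi'\in\Pi(J)$. Let $U=\pi(\Vc)\cap\pi'(\Vc)$ and $u=|U|$, and let $h$ be the number of edges common to the two copies. We claim that
\begin{equation}\label{eq:pair}
\bbE_*[P_\pi P_{\pi'}]\leq(\lambda^r/K)^{2m}\,\theta^u .
\end{equation}
The two copies use $2m-u$ nodes of $J$. Call a labeling of these nodes \emph{admissible} if every edge lying in only one copy has equal labels at its ends. By~\eqref{eq:moments}, the other labelings contribute $0$, while an admissible one gives
\begin{equation}\label{eq:weight}
\bbE[P_\pi P_{\pi'}\,|\,z]=\lambda^{2rm}\pa{\bar p/\lambda^2}^{h}\pa{\bar q/\bar p}^{|E^{\neq}|},
\end{equation}
where $E^{\neq}$ is the set of edges of $\pi(G)$ whose ends have different labels.

Proposition~\ref{prop:density} controls both exponents. Applied to $\pi^{-1}(U)$, it gives $h\leq ru$. Next, let $S_0$ be the set of $v\in\Vc$ with $z_{\pi(v)}\in\ac{z_i,z_j}$, and split the rest of $\Vc$ by label into non-empty classes $S_1,\ldots,S_I$. Then
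\[
rm-|E^{\neq}|\ \leq\ e(S_0)+f(S_0)+\sum_{k=1}^Ie(S_k)\ \leq\ r(m-I).
\]
So $|E^{\neq}|\geq rI\geq r\,\ell(z_U)$, where $\ell(z_U)$ counts the distinct labels on $U$ other than $z_i,z_j$.

\emph{An admissible labeling is determined by its restriction $z_U$ to $U$.} Indeed, from any other node, follow a path in its copy until it first reaches $U\cup\ac{i,j}$. No edge of this path is common to both copies, so the label is constant along it. Since $\bar p\geq\lambda^2\vee\bar q$, we deduce from~\eqref{eq:weight} that
\[
\bbE_*[P_\pi P_{\pi'}]\leq\frac{\lambda^{2rm}}{K^{2m-u}}\pa{\frac{\bar p}{\lambda^2}}^{ru}\sum_{z_U\in[K]^U}\pa{\frac{\bar q}{\bar p}}^{r\ell(z_U)} .
\]
Now label the nodes of $U$ one at a time. A node either repeats one of at most $m+1$ labels already seen, $z_i$ and $z_j$ included, or takes one of at most $K$ new labels and produces a factor $(\bar q/\bar p)^r$. The sum is thus at most $\cro{m+1+K(\bar q/\bar p)^r}^u$, and~\eqref{eq:pair} follows.

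\paragraph{Variance.}
If $u=0$, then $P_\pi$ and $P_{\pi'}$ are independent under $\bbP_*$. If $u\geq1$, their covariance is bounded by~\eqref{eq:pair}, because their means are non-negative. Given $\pi$, the proportion of $\pi'\in\Pi(J)$ with $|U|=u$ is at most $\binom mu(m/b)^u\leq(m^2/b)^u$. As $\mu=|\Pi(J)|(\lambda^r/K)^m$, summing over all pairs gives the variance bound.\qed

\appendix

\section{Proof of Proposition~\ref{prop:constant}}

The second condition in~\eqref{eq:signal} is an equality, and the first follows from $(\lambda^2/2\bar q)^r\geq(2\lambda)^r\geq2\lambda^r$. The other assumptions are clear for large $n$. We condition on $z_i=z_j=1$, consider the count $R$ of one block, and let $n\to\infty$ with $\gamma$ fixed. Then $b\asymp\lambda^{-r}$ and $\mu\to\mu_\infty:=(cm^5/24)^m$. Any $k$ given edges are all present with probability at most $p^k=O(\lambda^k)$.

\paragraph{Step 1: removing the centering.}
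For $F\subset E$, set $X_F=\sum_\pi\prod_{(v,v')\in F}Y^*_{\pi(v)\pi(v')}$, so that $R=\sum_F(-q)^{rm-|F|}X_F$. Let $F\neq E$. If $\pi$ and $\pi'$ share $u\geq1$ nodes of the block, then $\pi(F)$ and $\pi'(F)$ share $h<ru$ edges. This follows from Proposition~\ref{prop:density} if $u<m$, and from $|F|<rm$ if $u=m$. Such pairs contribute $O(b^{2m-u}\lambda^{2rm-h})=O(\lambda^{ru-h})=o(1)$ to the variance of $q^{rm-|F|}X_F$, and pairs with $u=0$ contribute nothing. Hence $(R-\mu)-(X_E-\bbE_*[X_E])\to0$ in probability.

\paragraph{Step 2: Poisson limit.}
We use the classical argument for strictly balanced graphs~\cite{Bollobas,Spencer}. Write $X_E=AZ$, where $A\leq m!$ counts the automorphisms of $G$ fixing $v_1$ and $v_2$, and $Z$ counts the distinct copies present in $Y^*$. For any $\pi$,
\[
A\,\bbE_*[Z]=\frac{b!}{(b-m)!}\,\lambda^{rm}\,\bbE_*\Bigg[\prod_{(v,v')\in E}\pa{\tfrac14+\mathbf 1\ac{z_{\pi(v)}=z_{\pi(v')}}}\Bigg].
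\]
So $\bbE_*[Z]$ has a finite limit $\nu$, and the constant labeling alone gives $\nu\geq(5/4)^{rm}\mu_\infty/m!$.

The $k$-th factorial moment of $Z$ is a sum over $k$-tuples of distinct copies. Those that are disjoint outside $\ac{i,j}$ contribute $\nu^k+o(1)$. Consider the other tuples, and say that the $s$-th copy shares $u_s$ nodes of the block and $h_s$ edges with the union of the earlier ones. For given $(u_s,h_s)_s$, the contribution is $O(\prod_s\lambda^{ru_s-h_s})$, and $h_s\leq ru_s$ by Proposition~\ref{prop:density}. This inequality is strict at the first $s$ with $u_s\geq1$. Indeed, equality would force $u_s=m$ and $h_s=rm$. The copy would then lie in the union of the earlier, disjoint copies, and would equal one of them since its cycle part is connected.

The factorial moments thus tend to $\nu^k$, and $Z$ converges in law to a Poisson variable $Z_\infty$ of mean $\nu$.

\paragraph{Step 3: failure of the median.}
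By Steps~1 and~2,
\[
\liminf_{n\to\infty}\bbP_*(R<\mu/2)\geq\bbP\pa{\frac{Z_\infty-\nu}{\sqrt\nu}<-\frac{\mu_\infty}{2A\sqrt\nu}} .
\]
As $\gamma\to\infty$, we have $(5/4)^{rm}\geq(5/4)^{4\gamma^2}$, while $\log(m!)$ and $|\log\mu_\infty|$ are $O(\gamma\log\gamma)$. Hence $\nu\to\infty$ and $\mu_\infty/\sqrt\nu\to0$, and the right-hand side tends to $1/2$ by the central limit theorem. Fix $\gamma$ for which it exceeds $0.4$. For large $n$, more than half of the counts then fall below $\mu/2$ with probability at least
\[
\bbP\pa{\mathrm{Bin}(\Lambda,0.4)=\lfloor\Lambda/2\rfloor+1}\asymp\Lambda^{-1/2}\,0.96^{\Lambda/2} .
\]
This eventually exceeds $n^{-1/2}$, because $12\log(1/0.96)<1/2$. On this event $\hat x_{ij}\neq x_{ij}$. Since $\bbP(z_i=z_j=1)=1/4$, the error probability is at least $1/n$ for large $n$.\qed

\end{document}
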